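# Calibrating many multiclass reductions at once, and a threshold at three classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass calibration is usually achieved by reducing it to binary problems and solving each one separately. The resulting probabilities need not belong to any one distribution over the labels. We ask how much data is needed for a *single probability vector* to be calibrated on $M$ prescribed reductions to $K$ classes, while keeping the Brier score of a base model up to a small fixed allowance. We give a distribution-free randomized calibrator that achieves unbinned expected calibration error $\varepsilon$ on all $M$ reductions from $\widetilde O(\varepsilon^{-\max(2,K-1)}\log M)$ points, for any number $L$ of labels. We also prove that this exponent is optimal for every $K$. Thus reductions can always be combined at the parametric rate if and only if they have at most three classes. In particular, one forecast can be calibrated on all $2^L$ subsets of labels with $\widetilde O(L/\varepsilon^2)$ points, which is the cost of merely estimating the class frequencies. The calibrator hides each forecast in a random average of other forecasts. This has the statistical effect of binning, in every reduction at once.

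## 1 Introduction

Suppose a model reports a distribution over $L$ diagnoses. One doctor reads off the most likely diagnosis and its probability. Another adds up the probabilities of all infections. A third groups the diagnoses into mild, serious and urgent. Each has reduced the problem to a few classes, and each would like the probabilities they see to be calibrated. Canonical calibration, which conditions on the whole vector, would satisfy all three, but binning the whole vector takes a number of points exponential in $L$.

Gupta and Ramdas (2022) observed that the common feasible notions, such as class-wise and top-label calibration, are multiclass-to-binary (M2B) reductions. They obtained distribution-free guarantees by running histogram binning on each binary problem. This gives a different predictor for each notion, and even the class-wise predictor does not sum to one. They left open whether similar guarantees hold after the customary normalization of Zadrozny and Elkan (2002). Resin (2026) questioned how unnormalized outputs can be used for decisions, and found that the improved calibration came with much worse Brier scores. We therefore require one probability vector that is calibrated on many reductions and is nearly as accurate as the base model.

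Existing methods for many simultaneous constraints weaken either the error or the rate. Gopalan, Hu and Rothblum (2024) handle all subsets of labels, but for smooth calibration rather than the expected calibration error (ECE). Online-to-batch methods (Noarov et al., 2025) calibrate a $d$-dimensional prediction on many groups with $\widetilde O(\varepsilon^{-(d+2)})$ points, which is optimal for multicalibration (Collina et al., 2026). For reductions to $K$ classes, this approach gives $\varepsilon^{-(K+1)}$ for a binned version of the ECE. Smooth calibration can be converted to ECE by adding noise (Hartline, Wu and Yang, 2025), but the noise introduces a bias that also slows the rate.

We show that the optimal exponent is $\max(2,K-1)$. Section 2 defines the problem. Section 3 gives the calibrator and its guarantee (Theorem 1), and Section 4 gives the lower bound (Theorem 2). All proofs are in Appendix A.

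## 2 From separate reductions to simultaneous reductions

Let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$, and let $g:\mathcal X\to\Delta^{L-1}$ be a base model. A *predictor* draws a forecast $H\in\Delta^{L-1}$ from a distribution that depends on $X$, independently of $Y$ given $X$. Its Brier score is $\mathrm{BS}(H)=\mathbb E\|H-e_Y\|_2^2$, where $e_y$ is the $y$-th basis vector. A calibrator learns a predictor from $g$ and i.i.d. data. We make no assumption on $P$.

For a map $\phi:[L]\to[K]$ and $h\in\Delta^{L-1}$, define $\phi h\in\Delta^{K-1}$ by $(\phi h)_k=\sum_{y:\phi(y)=k}h_y$. To cover top-label calibration, we let the map depend on a discrete summary of the forecast.

**Definition 1 (Reports and reductions).** A *report* is a measurable map $c:\Delta^{L-1}\to[R]$ with convex level sets. A *$K$-class reduction* is a tuple $\phi=(\phi_1,\dots,\phi_R)$ of maps $[L]\to[K]$. With $r=c(H)$, its calibration error is
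$$
\mathrm{ECE}_\phi(H)=\mathbb E\Big[\mathrm{TV}\big(\mathrm{Law}(\phi_r(Y)\mid r,\phi_rH),\ \phi_rH\big)\Big].
$$
Given a report and a family $\Phi$ of $M$ reductions, a predictor is *$(\varepsilon,\rho)$-valid* if
$$
\max_{\phi\in\Phi}\mathrm{ECE}_\phi(H)\le\varepsilon\qquad\text{and}\qquad \mathrm{BS}(H)\le \mathrm{BS}(g(X))+\rho .
$$

When $R=1$, a reduction is just a grouping of the labels. When $c$ is the top label, with ties going to the smallest index, and $\phi_r$ separates $r$ from the other labels, $\mathrm{ECE}_\phi$ is the top-label ECE. By Jensen's inequality, conditioning on less can only decrease the error. For instance, top-label calibration implies confidence calibration. Table 1 lists some families.

| Required of one probability vector | $K$ | $R$ | $M$ | Sufficient sample size |
|---|---|---|---|---|
| Class-wise calibration, for every class | 2 | 1 | $L$ | $\widetilde O(\log L/\rho\varepsilon^2)$ |
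| Top-label, confidence and class-wise calibration | 2 | $L$ | $L+1$ | $\widetilde O(L/\rho\varepsilon^2)$ |
| Calibration on every subset of labels | 2 | 1 | $2^L$ | $\widetilde O(L/\rho\varepsilon^2)$ |
| Canonical calibration of every three-way grouping | 3 | 1 | $3^L$ | $\widetilde O(L/\rho^2\varepsilon^2)$ |

*Table 1: Consequences of Theorem 1. The notation $\widetilde O$ hides powers of the logarithm of its argument.*

**Remark 1 (No binning).** The ECE conditions on the exact value of $\phi_rH$. With one reduction, this value can be rounded. With many, rounding each value separately destroys their consistency with a single vector $H$.

## 3 Distribution-free calibration using decoy forecasts

### 3.1 An illustrative example

We need a replacement for binning that blurs a forecast, preserves calibration, and commutes with every grouping of the labels. Averaging commutes with grouping, and a random swap makes it preserve calibration.

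**Example 1.** Let $U$ be a calibrated probability of rain, equally likely to be $0.2$ or $0.8$. Let the *decoy* $U'$ be an independent copy. The forecast $0.9U+0.1U'$ is miscalibrated: when it equals $0.74$, the chance of rain is $0.8$. Now exchange the roles of $U$ and $U'$ with probability $0.1$. Given the output $0.74$, the real forecast is $0.8$ with probability $0.9$ and $0.2$ with probability $0.1$. The chance of rain is exactly $0.74$. ∎

The same reasoning applies to any number of decoys and to random weights. Continuous random weights supply the blur.

### 3.2 Formal algorithm and guarantee

Let $\Gamma_L$ be the set of points of $\Delta^{L-1}$ whose coordinates are multiples of $n^{-2}$. For $\phi\in\Phi$, $r\in[R]$, and a relatively open simplex $T\subseteq\Delta^{K-1}$ of any dimension, define the *cell*
$$
S=\{u\in\Gamma_L: c(u)=r,\ \phi_ru\in T\}.
$$
Let $\mathcal T$ be the finite set of *tests* $\xi(x,u,y)$ consisting of
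$$
\pm\mathbb 1\{u\in S\}\big(\mathbb 1\{\phi_r(y)=k\}-(\phi_ru)_k\big)\tag{1}
$$
for all $\phi,r,T$ and $k\in[K]$, together with
$$
\tfrac12\big(\|u-e_y\|_2^2-\|g(x)-e_y\|_2^2\big).\tag{2}
$$
Algorithm 1 learns an intermediate forecast $U$ that passes these tests. Algorithm 2 blurs it.

> **Algorithm 1: Training.** *Input:* $g$, $\Phi$, and data $(X_t,Y_t)_{t\le 2n}$.
>
> 1. Set $w_1(\xi,\lambda)=1$ for all $\xi\in\mathcal T$ and $\lambda\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2n\rceil-1}\}$.
> 2. For $t=1,\dots,n$, let $\Pi_t(x)$ be a distribution on $\Gamma_L$ such that, for every $y$,
> $$\sum_{\xi,\lambda}w_t(\xi,\lambda)\,\lambda\,\mathbb E_{U\sim\Pi_t(x)}\xi(x,U,y)\le\frac1n\sum_{\xi,\lambda}w_t(\xi,\lambda).\tag{3}$$
> Put $\bar\xi_t=\mathbb E_{U\sim\Pi_t(X_t)}\xi(X_t,U,Y_t)$ and $w_{t+1}(\xi,\lambda)=w_t(\xi,\lambda)(1+\lambda\bar\xi_t)$.
> 3. Let $\Pi=\frac1n\sum_t\Pi_t$. Form a *pool* of $n$ forecasts by drawing one from $\Pi(X_t)$ for each $t>n$.

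> **Algorithm 2: Prediction with decoys.** *Input:* a point $x$. *Hyperparameters:* $s\in(0,1/2]$ and $J\in\mathbb N$.
>
> 1. Create two *leading slots* with scales $a_0=1$ and $a_1=s$. For each *level* $j\in[J]$, create $2^j$ further slots $i$ with scale $a_i=b_j:=s2^{-j}/J$.
> 2. Draw $U\sim\Pi(x)$. If no member of the pool has report $c(U)$, return $U$.
> 3. Draw independent $W_i\sim\mathrm{Unif}[a_i,2a_i]$, and let $\bar W_i=W_i/\sum_lW_l$.
> 4. Draw a slot $I$ with probabilities $(\bar W_i)$, and set $U_I=U$. Fill every other slot with an independent uniform draw $U_i$ from the members of the pool with report $c(U)$.
> 5. Return $H=\sum_i\bar W_iU_i$.

**Theorem 1.** *For every $K\ge2$ there is a constant $C_K$ with the following property. Fix any $L$, a report with $R$ values, a family of $M$ reductions to $K$ classes, $0<\varepsilon\le\rho\le1/2$, and $\alpha\in(0,1)$. Suppose $n\ge3$ and*
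$$
\frac{n}{(\log n)^{3K}}\ \ge\ C_K\,\frac{R\,\log(2M/\alpha)}{\rho^{K-1}\,\varepsilon^{\max(2,K-1)}}.\tag{4}
$$
*Run Algorithms 1 and 2 with $s=\rho/32$ and the value $J=O(\log(1/\varepsilon))$ specified in the proof. Then for every $P$ and $g$, the resulting predictor is $(\varepsilon,\rho)$-valid with probability at least $1-\alpha$.*

The first row of Table 1 shows that the $n^{-1/2}$ class-wise ECE rate of Gupta and Ramdas (2022) is attainable, up to logarithms, with normalized outputs. For fixed $\rho$, the last two rows are optimal up to logarithms. Indeed, if $\mathcal X$ is a single point, then $\mathbb EH$ estimates the law of $Y$ within $\varepsilon$ in total variation, a task well known to require $\Omega(L/\varepsilon^2)$ points.

The exponent has an informal explanation. In a given reduction, a part of the forecast distribution with mass $2^{-j}$ is first represented among the decoys at level $j$. It is blurred at scale about $2^{-j}$ in $K-2$ directions, and at a constant scale in one more direction by the leading slots. It therefore behaves like $2^{j(K-2)}$ bins of total mass $2^{-j}$, which need $2^{j(K-3)}/\varepsilon^2$ points. For $K\le3$, rare parts cost no more than common ones. For $K\ge4$, the parts of mass about $\varepsilon$ dominate.

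**Remark 2 (Earlier ideas).** Algorithm 1 combines known tools: defensive forecasting (Vovk, Takemura and Shafer, 2005), unbiased prediction on many events (Noarov et al., 2025), and the second-order update of Cesa-Bianchi, Mansour and Stoltz (2007). For $K=2$, the tests (1) are those of cutoff calibration (Rossellini et al., 2025). Lu, Noarov and Roth (2026) also train an intermediate score on tests that anticipate a data-dependent coarsening, in their case rounding on the line. Our analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008) and a leave-one-out count as in Gärtner and Welzl (2001). The new ingredients are Algorithm 2 and the proof that it smooths every reduction without knowing any of them.

## 4 Reductions to four or more classes are harder

For fixed $K$ and $\rho$, each reduction can be calibrated *separately* from $O(\varepsilon^{-2})$ points by binning $\Delta^{K-1}$ (Podkopaev and Ramdas, 2021). A union bound extends this to $M$ unrelated predictors at a cost of $\log M$. The next result shows that a single probability vector cannot match this rate once $K\ge4$.

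**Theorem 2.** *For every $K\ge2$ there is $c_K>0$ with the following property. For all $0<\varepsilon\le\rho\le c_K$, there are a finite $\mathcal X$, a number of labels $L\le\varepsilon^{-2K}$, a base model, and a family of $M\le\varepsilon^{-2K}$ reductions to $K$ classes with $R=1$, for which the following holds. Any calibrator that, for every $P$, returns an $(\varepsilon,\rho)$-valid predictor from $n$ points with probability at least $2/3$ has*
$$
n\ge \frac{c_K}{\rho\,\varepsilon^{2}}\quad\text{if }K=2,\qquad\qquad n\ge\frac{c_K}{\rho^{2}\,\varepsilon^{K-1}}\quad\text{if }K\ge3 .
$$

Hence for $R=1$, a small fixed $\rho$, and families of size at most $\varepsilon^{-2K}$, the minimax sample size is
$$
\widetilde\Theta\big(\varepsilon^{-\max(2,K-1)}\big).
$$
For $K\le3$, the two theorems also agree in their dependence on $\rho$.

The proof shows that any valid forecast, seen through a suitable reduction, reveals which input produced it. Calibration then requires learning the label distribution at each input. Collina et al. (2026) and Lu, Noarov and Roth (2026) use decoding arguments of this kind with tests that see $X$. Here the constraints see only $H$ and $Y$.

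## 5 Conclusion

Binary reductions can be calibrated together, by one accurate probability vector, at essentially the rate in $\varepsilon$ at which each can be calibrated alone. The same is true of ternary reductions, and of no larger ones.

The results have limitations. The predictor is randomized, and with probability at most $\rho/8$ it gives its largest weight to a decoy. We bound the ECE, not the worst error over all predicted values. Training enumerates $\Phi$, so the last two rows of Table 1 concern samples and not running time. For $K\ge4$, the optimal dependence on $\rho$ remains open.

## Appendix A: Proofs

Throughout, $d=K-1$, and $C$ denotes a constant that depends only on $K$ and may change between occurrences. For a vector $z$, we write $|z|$ for the sum of its coordinates.

### A.1 Proof of Theorem 1

We compare two laws for $(U,Y)$. Under $P$, the pair $(X,Y)$ is a fresh point and $U\sim\Pi(X)$. Under $Q$, the forecast $U$ is uniform on the pool and $Y$ is drawn from $U$. Step 1 shows that these laws nearly agree on geometrically simple sets. Step 2 shows that $H$ is exactly calibrated under $Q$. Steps 3 and 4 show that, because of the decoys, agreement on simple sets controls every bounded function of a reduced forecast and its label. Step 5 collects the terms.

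#### Step 1: The guarantee for Algorithm 1

First, (3) can be satisfied. Fix $x$ and $p\in\Delta^{L-1}$. Let $U$ be the empirical distribution of $n^2$ draws from $p$, and let $Y\sim p$ independently. A test (1) has expectation at most $\mathbb E|(\phi_rp)_k-(\phi_rU)_k|\le 1/(2n)$. The test (2) has expectation at most $\frac12\mathbb E\|U-p\|_2^2\le1/(2n^2)$. So (3) can be met on average against any distribution of $y$. The minimax theorem for finite games gives one $\Pi_t(x)$ that works for all $y$. We take the lexicographically first solution, which is measurable in $x$.

Let $N_0$ be the number of pairs $(\xi,\lambda)$, and let $\Lambda=1+\log(2N_0^2/\alpha)$. A relatively open simplex is cut out of $\Delta^{K-1}$ by at most $2K$ open or closed halfspaces. Also $\phi_ru$ lies in $\Gamma_K$, which has at most $(n^2+1)^K$ points. By Sauer's lemma, there are at most $n^C$ cells for each $(\phi,r)$. Since (4) implies $R\le n$,
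$$
\Lambda\le C\log(2M/\alpha)\log n.\tag{5}
$$

**Lemma 1.** *With probability at least $1-\alpha/2$, for all $\xi\in\mathcal T$ and $\theta\in(0,1]$,*
$$
\mathbb E_P\,\xi\le\theta\,\mathbb E_P\,\xi^2+4\Lambda/(\theta n).
$$

*Proof.* By (3), the total weight grows by a factor of at most $1+1/n$ per round. Hence $\log w_{n+1}(\xi,\lambda)\le1+\log N_0$.

Let $\mu_t$ and $v_t$ be the first and second moments of $\bar\xi_t$ given the first $t-1$ points. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the process
$$
\exp\Big(\sum_{t'\le t}(\lambda\mu_{t'}-2\lambda^2v_{t'})\Big)\Big/w_{t+1}(\xi,\lambda)
$$
is a nonnegative supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ we have $\sum_{t\le n}(\lambda\mu_t-2\lambda^2v_t)\le\Lambda$ for all pairs.

Now $\sum_t\mu_t=n\mathbb E_P\xi$, and $\sum_tv_t\le n\mathbb E_P\xi^2$ by Jensen's inequality. If $\theta\ge1/n$, choose $\lambda\in(\theta/4,\theta/2]$. If $\theta<1/n$, the claim is trivial. ∎

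For fixed $\phi$ and $r$, and for $E\subseteq\Delta^{K-1}$, define
$$
\nu(E)=Q\big(c(U)=r,\ \phi_rU\in E\big),\qquad
D_k(E)=(P-Q)\big(c(U)=r,\ \phi_rU\in E,\ \phi_r(Y)=k\big).
$$
Both measures are supported on $\Gamma_K$. Call $E$ *simple* if it is a Boolean combination, within $\Delta^{K-1}$, of at most $10KJ$ halfspaces.

**Lemma 2.** *With probability at least $1-\alpha$, the conclusion of Lemma 1 holds and, for all $\phi,r,k$, all simple $E$ and all $\theta\in(0,1]$,*
$$
|D_k(E)|\le\theta\,\nu(E)+\gamma/\theta,\qquad\text{where }\gamma=CJ^d\Lambda/n.\tag{6}
$$

*Proof.* Condition on $\Pi$. Let $f(u)$ be $\mathbb 1_S(u)$ or $\mathbb 1_S(u)(\phi_ru)_k$ for a cell $S$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha/2$ all these functions satisfy, for all $\theta\in(0,1]$,
$$
|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2P(U\in S)\Lambda/n}+\Lambda/n\le\theta P(U\in S)+2\Lambda/(\theta n).
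$$
In particular, $P(U\in S)\le2Q(U\in S)+8\Lambda/n$. The tests (1) have $\mathbb E_P\xi^2\le P(U\in S)$. Combining these bounds with Lemma 1, with $\theta/4$ in place of $\theta$, gives
$$
|D_k(T)|\le\theta\nu(T)+C\Lambda/(\theta n)
$$
for every relatively open simplex $T$.

It remains to partition a simple set into $CJ^d$ such simplices. Its defining hyperplanes, together with the facets of $\Delta^{K-1}$, form an arrangement of at most $11KJ$ hyperplanes in dimension $d$. The set is a union of relatively open faces of this arrangement. A maximal chain of faces is determined by an ordered list of $d$ hyperplanes and a side of each. So the barycentric subdivision has at most $CJ^d$ simplices of all dimensions. Summing over those contained in $E$ proves (6). ∎

From now on, we fix an outcome of training on which Lemma 2 holds.

#### Step 2: Exact calibration under $Q$

Under $Q$, given $c(U)$, the forecast $U$ has the same law as each decoy. Thus, given $c(U)$, the $U_i$ are i.i.d. and independent of $(W,I)$. Given $W$ and $(U_i)$, the label therefore has law $\sum_i\bar W_iU_i=H$. So $\mathbb E_Q[e_Y\mid H]=H$. Also $c(H)=c(U)$ always, since the level sets of $c$ are convex.

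Fix $\phi$. Then $\mathrm{ECE}_\phi(H)$ is the supremum of $\mathbb E_P\,\psi(r,\phi_rH,\phi_r(Y))$, where $r=c(H)$, over the measurable functions
$$
\psi(r,v,k)=\langle F(r,v),e_k-v\rangle,\qquad F(r,v)\in[0,1]^K .
$$
Each such function has $|\psi|\le1$ and $\mathbb E_Q\psi=0$. It suffices to bound $\mathbb E_P\psi-\mathbb E_Q\psi$.

Let $\pi_r=Q(c(U)=r)$. A report with $\pi_r=0$ contributes at most $P(c(U)=r)\le K\gamma$, by (6). For the other reports, we sum over the reduced label $k$ and the slot $I=i$. The term $(r,k,i)$ is
$$
\mathbb E\sum_{v\in\Gamma_K}D_k(\{v\})\Psi(v),\qquad
\Psi(v)=\mathbb E_W\Big[W_i\,G\Big(W_iv+\sum_{l\ne i}W_lV_l\Big)\Big].\tag{7}
$$
Here the outer expectation is over the reduced decoys $V_l=\phi_rU_l$, which are i.i.d. from $\nu/\pi_r$. The function $G$ is $G(z)=\psi(r,z/|z|,k)/|z|$ for nonnegative $z$ with $|z|\ge1$, and zero elsewhere. Thus $|G|\le1$ and $|\Psi|\le2a_i$. We fix $(r,k,i)$ in the next two steps.

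#### Step 3: The decoys divide the simplex into layers

Let $o$ be a leading slot other than $i$, so that $a_o\ge s$. Write $V=V_o$. For each level $j$, consider the vectors $V_l-V$ for the slots $l\ne i$ in that level. Among them, choose a basis of their span with maximum volume, breaking ties by a fixed order on sets of vectors. Denote it by $V_{l_1}-V,\dots,V_{l_m}-V$, where $0\le m\le d$, and put
$$
B_j=\Big\{V+\sum_{q=1}^m\beta_q(V_{l_q}-V):\ \beta\in[-1,1]^m\Big\}.
$$

We claim that
$$
\mathbb E\,\nu(\Delta^{K-1}\setminus B_j)\le d\,\pi_r2^{-j}.\tag{8}
$$
Add a fresh draw $V'\sim\nu/\pi_r$ to the level. Given $V$, there are now at least $2^j$ exchangeable vectors. Call one *essential* if its value occurs only once and belongs to the basis chosen for the enlarged set. At most $d$ are essential, so $V'-V$ is essential with probability at most $d2^{-j}$. If it is not essential, the original and enlarged sets have the same chosen basis. Substituting $V'-V$ for the $q$-th basis vector multiplies the volume by the absolute value of its $q$-th coordinate. Maximality then gives $V'\in B_j$, which proves (8).

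Within $\Delta^{K-1}$, let $E_j=B_j\setminus\bigcup_{j'<j}B_{j'}$, and let $E_\infty$ be the complement of $\bigcup_jB_j$. Each of these layers is described by at most $2dJ$ halfspaces. By (8),
$$
\mathbb E\,\nu(E_j)\le2d\,\pi_r2^{-j},\qquad \mathbb E\,\nu(E_\infty)\le d\,\pi_r2^{-J}.\tag{9}
$$
The negative part of $D_k$ is at most $\nu$. So (6) with $\theta=1$ gives
$$
\sum_{v\in E_\infty}|D_k(\{v\})\Psi(v)|\le2a_i\big(D_k(E_\infty)+2\nu(E_\infty)\big)\le2a_i\big(3\nu(E_\infty)+\gamma\big).\tag{10}
$$

#### Step 4: The random weights smooth each layer

**Lemma 3.** *For every realization of the decoys, every $j\in[J]$ and every $\theta\in(0,1]$,*
$$
\Big|\sum_{v\in E_j}D_k(\{v\})\Psi(v)\Big|\le2a_i\theta\,\nu(E_j)+\frac{Ca_i\gamma\log n}{\theta\,s\,b_j^{d-1}}.
$$

*Proof.* The point $v=V$, if it lies in $E_j$, contributes at most $2a_i(\theta\nu(\{V\})+\gamma/\theta)$. Every other $v\in E_j\cap\Gamma_K$ has a nonzero coordinate vector $\beta=\beta(v)$, which is affine in $v$. Divide these points into *pieces* according to:

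- the first index $p$ that maximizes $|\beta_p|$;
- the sign of $\beta_p$;
- the power of two $\delta\le1$ with $\delta/2<|\beta_p|\le\delta$.

By Cramer's rule, $\beta_p$ is a ratio of two $m\times m$ determinants. The numerator is a nonzero multiple of $n^{-2m}$, and the denominator has absolute value at most $2^m$. So $|\beta_p|\ge(2n^2)^{-d}$, and there are at most $C\log n$ pieces.

Fix a piece $A$. Condition on all weights except $W_i$, $W_o$ and $W_{l_q}$ for $q\ne p$. The argument of $G$ in (7) is then a fixed vector plus $z_0V+\sum_qz_q(V_{l_q}-V)$, where
$$
z_p=\beta_pW_i,\qquad z_q=\beta_qW_i+W_{l_q}\ \ (q\ne p),\qquad z_0=W_i+W_o+\sum_{q\ne p}W_{l_q}.
$$
This triangular change of variables has Jacobian $|\beta_p|$ and inverse
$$
W_i=\frac{z_p}{\beta_p},\qquad W_{l_q}=z_q-\frac{z_p\beta_q}{\beta_p},\qquad W_o=z_0-W_i-\sum_{q\neq p}W_{l_q}.\tag{11}
$$
After averaging over the other weights, we obtain $\Psi(v)=\int\widetilde G(z)\kappa(z,v)\,dz$ for $v\in A$. Here $\widetilde G$ does not depend on $v$, $|\widetilde G|\le1$, and
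$$
\kappa(z,v)=\frac{|z_p|}{\beta_p^2\,a_ia_ob_j^{m-1}}\ \mathbb 1\{\text{each weight in (11) lies in its interval}\}.
$$
This kernel has three properties.

(a) $\int\kappa(z,v)\,dz=\mathbb EW_i\le2a_i$.

(b) $\kappa\le\kappa_*:=4/(\delta sb_j^{d-1})$. Moreover, for all $v\in A$, it vanishes outside a common box $\Omega$ of volume at most $Ca_i\delta$. Indeed, $z_p$ ranges over an interval of length $2a_i\delta$, $z_0$ over one of length $\sum_la_l\le2$, and every other $z_q$ over one of length at most 5.

(c) For every $z$ and $t>0$, the set $A_{z,t}=\{v\in A:\kappa(z,v)>t\}$ is the intersection of $\Gamma_K$ with a simple set. Indeed, after multiplication by $\beta_p$, whose sign is fixed, each constraint on a weight in (11) is an affine inequality in $v$. The condition $\kappa>t$ adds an upper bound on $|\beta_p|$. Including those that define $A$, at most $2dJ+4d+3\le10KJ$ halfspaces are used.

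Write $\kappa(z,v)=\int_0^{\kappa_*}\mathbb 1\{v\in A_{z,t}\}\,dt$ and apply (6):
$$
\Big|\sum_{v\in A}D_k(\{v\})\Psi(v)\Big|
\le\int_\Omega\int_0^{\kappa_*}\Big(\theta\nu(A_{z,t})+\frac\gamma\theta\Big)dt\,dz
\le2a_i\theta\,\nu(A)+\frac{Ca_i\gamma}{\theta sb_j^{d-1}}.
$$
Summing over the pieces proves the lemma. ∎

#### Step 5: Collecting terms

Apply Lemma 3 with $\theta=2^{j-J}$, and use (9), (10) and $b_j=s2^{-j}/J$. The term (7) is at most
$$
Ca_i\Big(\pi_rJ2^{-J}+\gamma\,(\log n)\,s^{-d}J^{d-1}\sum_{j=1}^J2^{J+j(d-2)}\Big).
$$
The last sum is at most $J2^{J\max(1,d-1)}$. Summing over $(r,k,i)$ and using $\sum_ia_i\le2$, we obtain a constant $C_1\ge1$, depending only on $K$, such that
$$
\mathrm{ECE}_\phi(H)\le C_1J2^{-J}+C\,\frac{R\Lambda\log n}{n\,s^d}\,J^{2d}\,2^{J\max(1,d-1)}.
$$
Let $J$ be the least positive integer with $C_1J2^{-J}\le\varepsilon/2$. Then $2^J\le CJ/\varepsilon$ and $J\le C\log(1/\varepsilon)\le C\log n$. By (5), the second term is at most
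$$
\frac{CR\log(2M/\alpha)(\log n)^{3d+2}}{n\,\rho^{d}\,\varepsilon^{\max(1,d-1)}},
$$
which is at most $\varepsilon/2$ under (4). This holds for every $\phi\in\Phi$.

For accuracy, apply Lemma 1 to the test (2) with $\theta=\rho/8$. Using (4) and $\varepsilon\le\rho$,
$$
\mathrm{BS}(U)-\mathrm{BS}(g(X))\le\rho/4+64\Lambda/(\rho n)\le\rho/2.
$$
The Brier loss is convex and at most 2, and $1-\bar W_0\le4s$. So the loss of $H$ exceeds that of $U$ by at most $8s$ when $I=0$. The event $I\ne0$ has probability at most $4s$. Hence $\mathrm{BS}(H)\le\mathrm{BS}(U)+16s=\mathrm{BS}(U)+\rho/2$. ∎

### A.2 Proof of Theorem 2

We hide one sign at each input. Binary reductions force a valid forecast to have nearly the shape of the base model. The $K$-class reductions then reveal the input, and an argument in the style of Assouad (1983) finishes the proof.

#### Step 1: The construction

Let $q=1$ if $K=2$. Otherwise, let $q$ be the largest power of two not exceeding $\rho/\varepsilon$. Put $\tau=64\varepsilon q\le64\rho$ and $\eta=C_0\rho$, where $C_0$ depends only on $K$ and is fixed in Step 3. We take $c_K$ small enough that $\tau\le1/4$ and $\eta\le1/100$.

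Choose numbers $\beta\in[1/4,1/2]$ more than $16\eta$ apart, and vectors $w\in\Delta^{d-1}$ more than $100\eta/q$ apart in $\ell_1$. Let $v_1,\dots,v_B\in\mathbb R^d$ be all the products $\beta w$. Using grids, we can take $B\asymp\rho^{-1}(q/\rho)^{d-1}$, with constants depending only on $K$. Let $m=2\lceil d/\varepsilon\rceil$. For each $b$, choose disjoint sets $I_{b,1},\dots,I_{b,d}\subseteq\mathbb Z_m$ of sizes $\lfloor mv_{b,k}\rfloor$.

*Distributions.* The input is uniform on $\mathcal X=[B]\times[q]$, which has size $N=Bq\asymp(q/\rho)^d$. The label is a pair $(Y_1,Y_2)$ with $Y_1\in\mathcal X\cup\{\varnothing\}$ and $Y_2\in\mathbb Z_m\cup\{*\}$. Independently of $(X,Y_1)$, the coordinate $Y_2$ equals $*$ with probability $1/2$ and is otherwise uniform on $\mathbb Z_m$. For $\omega\in\{\pm1\}^{\mathcal X}$, set
$$
P_\omega(Y_1=x\mid X=x)=\tfrac12+\tau\omega_x,\qquad P_\omega(Y_1=\varnothing\mid X=x)=\tfrac12-\tau\omega_x .
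$$
The base model $g(x)$ is this conditional law of $Y$ with $\tau$ replaced by zero.

*Reductions.* Let $\Sigma$ be a family of sign vectors indexed by $\mathcal X\cup\{\varnothing\}$, closed under negation. Let $\mathcal F$ be a family of maps $[B]\to[q]$. We require a uniform member of each family to have uniform, pairwise independent values. Affine maps over fields of characteristic two give such families of sizes at most $4(N+1)$ and $4N^2$.

A *comparison* assigns to each $y\in\mathcal X\cup\{\varnothing\}$ two sets $a_y,a'_y$ of values of $Y_2$, with all of these sets having the same probability. We use $1+dm$ comparisons:

- The first has $a_y=\mathbb Z_m$ and $a'_y=\{*\}$ for all $y$.
- For each $k\in[d]$ and $t\in\mathbb Z_m$, another assigns to $y=(b,\cdot)$ the sets $I_{b,k}$ and $I_{b,k}+t$. Both are enlarged to size $m/2$ by one common subset of $\mathbb Z_m$ disjoint from them, which exists because $|I_{b,k}|\le m/2$. For $y=\varnothing$, take any two subsets of $\mathbb Z_m$ of size $m/2$.

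An event defines a reduction that uses only two of the $K$ classes. The family $\Phi$ consists of:

1. for each comparison and each $\sigma\in\Sigma$, the event $\{\sigma_{Y_1}=1,\,Y_2\in a_{Y_1}\}\cup\{\sigma_{Y_1}=-1,\,Y_2\in a'_{Y_1}\}$;
2. for each $\sigma\in\Sigma$, the event $A_\sigma=\{\sigma_{Y_1}=1\}$;
3. for each $f\in\mathcal F$, the map $\phi^f$ that sends $Y$ to $k\in[d]$ if $Y_1=(b,f(b))$ and $Y_2\in I_{b,k}$ for some $b$, and to $K$ otherwise.

Since $N\le C\varepsilon^{-d}$, both $L$ and $M$ are at most $\varepsilon^{-2K}$ when $c_K$ is small.

#### Step 2: A valid forecast has nearly the shape of the base model

Fix a predictor that is valid for $P_\omega$. Write $H(A)$ for the mass of $H$ on an event $A$, $H(y,a)$ for its mass on $\{y\}\times a$, and $H(y)$ for its mass on $\{Y_1=y\}$. The constants in Steps 2 and 3 do not depend on $C_0$. For any real numbers $\lambda_y$, pairwise independence gives $\lambda_y=\mathbb E_\sigma[\sigma_y\sum_{y'}\sigma_{y'}\lambda_{y'}]$, so
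$$
\max_y|\lambda_y|\le\mathbb E_\sigma\Big|\sum_y\sigma_y\lambda_y\Big|.\tag{12}
$$

An event of type 1 has a conditional probability given $X$ that depends on neither $X$ nor $\sigma$. Its forecast is therefore within $\varepsilon$ of this constant in expectation. Subtract the forecasts for $\sigma$ and $-\sigma$, and apply (12). For every comparison, this gives
$$
\mathbb E\max_y|H(y,a_y)-H(y,a'_y)|\le2\varepsilon.\tag{13}
$$

Let $\zeta$ be the total variation distance between the $Y_1$-marginals of $H$ and $g(X)$. Then
$$
\zeta\le|H(X)-\tfrac12|+|H(\varnothing)-\tfrac12|\le4\|H-g(X)\|_2+2\max_y|H(y,\mathbb Z_m)-H(y,\{*\})|.\tag{14}
$$
The true conditional law of $Y$ is within $\tau$ of $g(X)$ in $\ell_2$. So the Brier constraint gives $\mathbb E\|H-g(X)\|_2^2\le2\rho+4\tau^2$. By (13), (14) and Markov's inequality, $\Pr(\zeta\ge1/4)\le C\rho$.

Calibration turns this into a bound on $\mathbb E\zeta$. Let $\chi(h)$ be the sign of the difference between $h$ and its nearest point in $\{0,\frac12,1\}$. The number $g(X)(A_\sigma)$ lies in this set, and it is the nearest point to $H(A_\sigma)$ when $\zeta<1/4$. Hence
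$$
\mathbb E|H(A_\sigma)-g(X)(A_\sigma)|\le\mathbb E\big[\chi(H(A_\sigma))\big(H(A_\sigma)-g(X)(A_\sigma)\big)\big]+C\rho\le\varepsilon+\tau+C\rho .
$$
Apply (12) to the differences between the two $Y_1$-marginals, whose signed sum is $2(H(A_\sigma)-g(X)(A_\sigma))$. The first inequality in (14) then bounds $\mathbb E\zeta$. With $T=H(X,\mathbb Z_m)$, and using (13) once more, we obtain
$$
\mathbb E\,\zeta\le C\rho,\qquad\mathbb E|T-\tfrac14|\le C\rho.\tag{15}
$$

#### Step 3: The reduced forecast reveals the input

Draw $f\in\mathcal F$ and $b\in[B]$ uniformly, and put $X=(b,f(b))$. This input is uniform on $\mathcal X$. Draw $H$ given $X$, and let $Z$ consist of the first $d$ coordinates of $\phi^fH$.

The coordinate $Z_k$ equals $H(X,I_{b,k})$ plus mass from the other points on the graph of $f$. Given $X$, each other point of $\mathcal X$ lies on that graph with probability at most $1/q$. So the expected total mass from those points is at most $\mathbb E\zeta/q$. Averaging (13) over the shifts $t$ gives
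$$
\mathbb E\Big|H(X,I_{b,k})-\frac{|I_{b,k}|}mT\Big|\le2\varepsilon .
$$
Therefore
$$
\mathbb E\|Z-Tv_b\|_1\le2d\varepsilon+d/m+C\rho/q\le C\rho/q.\tag{16}
$$

Define
$$
S_b=\{z\in\mathbb R^d:\ \|z-tv_b\|_1\le\eta/q\text{ for some real }t\text{ with }|t-\tfrac14|\le\eta\}.
$$
By (15), (16) and Markov's inequality, we can fix $C_0$ so that $\Pr(Z\in S_b)\ge0.9$.

The sets $S_b$ are disjoint. Indeed, let $z\in S_b$ and $v_b=\beta w$. Then $|z|$ is within $2\eta$ of $\beta/4$, which determines $\beta$ and gives $|z|\ge1/25$. Also $\|z-|z|w\|_1\le2\eta/q$. So $z/|z|$ is within $50\eta/q$ of $w$, which determines $w$.

#### Step 4: Calibration requires learning the signs

For any predictor and any $(f,b)$, define
$$
p_{f,b}=\Pr\big(Z\in S_b\mid X=(b,f(b))\big),\qquad
r_{f,b}(\omega)=\mathbb E_{P_\omega}\big[\mathbb 1\{Z\in S_b\}\big(\mathbb 1\{\phi^f(Y)\le d\}-|Z|\big)\big].
$$
Suppose the predictor is valid for $P_\omega$. By Step 3, the average of $p_{f,b}$ over $(f,b)$ is at least $0.9$. Since the $S_b$ are disjoint, the average of $|r_{f,b}(\omega)|$ is at most $\varepsilon/B$.

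Let $\omega'$ be $\omega$ with its sign at $x=(b,f(b))$ flipped. The flip changes the probability of $\{\phi^f(Y)\le d\}$ given $X=x$ by $\tau\sum_k|I_{b,k}|/m\ge\tau/5$. So every predictor satisfies
$$
|r_{f,b}(\omega)|+|r_{f,b}(\omega')|\ge\frac{\tau\,p_{f,b}}{5N}.\tag{17}
$$

Suppose that $n\le N/(1100\tau^2)$. Let $\mu_\omega$ be the joint law of the data and the calibrator's internal randomness. Since $\mathrm{KL}(P_\omega\|P_{\omega'})\le22\tau^2/N$, Pinsker's inequality gives $\mathrm{TV}(\mu_\omega,\mu_{\omega'})\le1/10$. Let $\mathcal V_\omega$ be the event that the returned predictor is valid for $P_\omega$, so that $\mu_\omega(\mathcal V_\omega)\ge2/3$. Integrating (17) over $\mathcal V_\omega\cap\mathcal V_{\omega'}$ against $\min(\mu_\omega,\mu_{\omega'})$ gives
$$
\int_{\mathcal V_\omega}|r_{f,b}(\omega)|\,d\mu_\omega+\int_{\mathcal V_{\omega'}}|r_{f,b}(\omega')|\,d\mu_{\omega'}\ \ge\ \frac\tau{5N}\Big(\int_{\mathcal V_\omega}p_{f,b}\,d\mu_\omega-\frac1{10}-\frac13\Big).
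$$
Average over uniform $\omega$, $f$ and $b$. Since $\omega'$ is also uniform given $(f,b)$,
$$
\frac{2\varepsilon}B\ge\frac\tau{5N}\Big(0.9\cdot\frac23-\frac1{10}-\frac13\Big)=\frac\tau{30N}.
$$
This says $\tau\le60\varepsilon q$, contradicting the choice of $\tau$. Hence
$$
n>\frac N{1100\tau^2}\asymp\frac{q^{d-2}}{\rho^d\varepsilon^2}.
$$
Substituting $q=1$ for $K=2$, and $q\asymp\rho/\varepsilon$ for $K\ge3$, proves the theorem. ∎
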